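# Optimal Rates and Asymptotic Normality in the Estimation of Nonadditive Random Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, at a point, of a function that is strictly increasing in a scalar unobservable. The unobservable has an unknown distribution and is independent of the regressors given some controls. The density of the observables is assumed to have compact support, to be smooth of order $s$ on the whole space, and to satisfy a positivity condition at the target and at a reference point. Under these conditions, the theorem of Matzkin (2001, 2003) gives at best the rate $N^{-s/(2s+L)}$, where $L$ is the number of conditioning variables. We show that, for every $s>0$ and all dimensions, the minimax rate is

$$\max\{N^{-s/(2s+d)},\ N^{-4s/(4s+D)}\}.$$

Here $d$ counts the observable arguments of the function, less one if the function is homogeneous of degree one or if a regressor is added to the unobservable, and $D-d$ counts the controls. The gain is a power of $N$ whenever $d<L$. The rate is attained by a pairwise comparison estimator whose tuning uses the constants of the class. A further step gives an asymptotically normal estimator. It has the minimax rate when $D<4s+4d$, and otherwise comes within an arbitrarily slowly diverging factor of it.

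**Keywords:** nonseparable models, control variables, homogeneity, minimax rates, U-statistics, kernel estimators

## 1. Introduction

In many economic models, a taste or a productivity shock interacts with the observable variables, so that the outcome is not a regression function plus an independent error. Matzkin (2001, 2003) showed how to estimate such a relationship when it is strictly increasing in a scalar unobservable. The value of the function is fixed at a reference point, by a normalization or by economic theory. Its value at another point is then obtained by composing a conditional quantile function with a conditional distribution function. Theorem 2 in Matzkin (2001) states that the kernel version of this composition is asymptotically normal with norming $\sqrt{N\sigma^L}$, where $\sigma$ is the bandwidth and $L$ is the number of conditioning variables. For a density with $s$ derivatives, this yields at best the rate $N^{-s/(2s+L)}$.

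That estimator smooths over all the conditioning variables. It does so even when some are controls that do not enter the function, and even when homogeneity or additivity makes one argument redundant. This paper determines how much can be gained in these cases.

Let $d$ be the number of observable arguments of the function, less one under homogeneity or additivity. Let $D$ be $d$ plus the number of controls. We keep Matzkin's conditions: a smooth density with compact support, and positivity at the two points that are compared. We prove that the minimax rate is

$$\rho_N=\max\{N^{-s/(2s+d)},\ N^{-4s/(4s+D)}\},\tag{1.1}$$

with no logarithmic factor. Thus the rate of a $d$-dimensional regression is attainable if and only if $D\le 4s+4d$. We also obtain a normal limit, with an explicit variance, on both sides of this threshold. When $d=L$, the variance reduces to Matzkin's, and our lower bound shows that her rate cannot be improved.

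For example, take $s=2$, one regressor, and eleven controls that do not enter the function. The rate improves from $N^{-1/8}$ to $N^{-2/5}$. With a twelfth control, no estimator attains $N^{-2/5}$ uniformly.

It is known that dimension can be reduced when there is enough smoothness. Newey (1994) integrates variables out by partial means, and Altonji and Matzkin (2005) and Imbens and Newey (2009) average over controls in nonseparable models. Lewbel and Linton (2007) exploit homothetic and partly additive structures by matching. Horowitz (1996), Chen (2002), and Chiappori, Komunjer and Kristensen (2015) estimate a transformation that does not depend on covariates at the rate $N^{-1/2}$. Our contribution is the exact rate at every level of smoothness, and a distribution theory that covers both regimes.

The closest recent work is in causal inference. Givens et al. (2024, 2026) give doubly robust estimators of the same composition for a binary regressor. Bounds of that type contain a product of two nuisance errors, which in our class is of order $N^{-2s/(2s+L)}$, or $N^{-1/4}$ in the example. Bonvini and Kennedy (2026) use higher order influence functions for a mean dose-response curve and leave the lower bound open. Their model has no scalar unobservable, and we do not settle their problem. Kennedy et al. (2024) and Hou and Li (2026) obtain minimax rates for the conditional mean effect of a binary treatment. Exponents of the form $4s/(4s+D)$ go back to Bickel and Ritov (1988). We credit the technical devices that we borrow where they are used.

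Section 2 describes the model and characterizes the unknown function as the fixed point of a contraction. Section 3 defines the estimators and gives their rate and limiting distribution. Section 4 gives the lower bound, and Section 5 concludes. The theorems are proved in Appendix A. Appendix B contains a known central limit theorem.

## 2. The Model

We observe $Y\in\mathbb R$, $X\in\mathbb R^{d_1}$, $X_0\in\mathbb R^{d_0}$, $V\in\mathbb R^q$ and $Z\in\mathbb R^k$, with $k\in\{0,1\}$. A variable of dimension zero is absent: it counts as $0$ in sums, and integration over it is omitted. The model is

$$Y=m(X,X_0,Z+\varepsilon),\qquad \varepsilon\ \text{independent of }(X,Z)\text{ given }(X_0,V),\tag{2.1}$$

where $m$ is continuous and strictly increasing in its last argument. The controls $X_0$ enter $m$, and the controls $V$ do not. Put $W=(X,X_0)$ and

$$d=d_1+d_0,\qquad D=d+d_0+q,\qquad L=d+k+q .$$

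Fix a value $x_0^*$ of $X_0$. Each of Matzkin's specifications gives a function $\mu$ of $u=(x,t)\in\mathbb R^{d_1+k}$ with a known value $\bar y$ at a known point $\bar u=(\bar x,0)$.

**Specification I.** Here $k=0$ and $m(\bar x,x_0,e)=e$. For a given $e$, take $\mu(x)=m(x,x_0^*,e)$ and $\bar y=e$.

**Specification II.** Homogeneity along one ray fixes, for each $e$, the value of $m$ at one point. This is again the case $k=0$. Suppose instead, as for a cost or profit function, that $Y^\circ=m^\circ(P,X_0,\varepsilon^\circ)$ is homogeneous of degree one in $(P,\varepsilon^\circ)$ everywhere. Let $\varepsilon^\circ$ be positive and let $P_1$ be positive and bounded away from zero. Then (2.1) holds with $k=1$ and

$$Y=Y^\circ/P_1,\qquad X=P_{-1}/P_1,\qquad Z=-\log P_1,\qquad \varepsilon=\log\varepsilon^\circ .$$

This smooth change of variables leads to the next specification.

**Specification III.** Here $k=1$ and, after a change in the sign and origin of the additive regressor, $m(\bar x,x_0,0)=\bar y$. Take $\mu(x,t)=m(x,x_0^*,t)$.

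The parameter of interest is $\theta=\mu(u^*)$, for a given $u^*=(x^*,t^*)\ne\bar u$.

Let $f(y,w,z,v)$ be the density of $O=(Y,W,Z,V)$. Let $G(y,w,z,v)=\int_{-\infty}^y f(y',w,z,v)\,dy'$, and let $p(w,z,v)=G(\infty,w,z,v)$. For $u=(x,t)$, write $w_u=(x,x_0^*)$ and $f_u(y,z,v)=f(y,w_u,z+t,v)$. Define $G_u$ and $p_u$ in the same way. Model (2.1) implies that

$$G_u(\mu(u),z,v)=\tau(z,v)\,p_u(z,v)\quad\text{for all }(z,v),\tag{2.2}$$

where $\tau$ does not depend on $u$. Indeed, $\tau$ is the conditional distribution function of $\varepsilon$ given $(x_0^*,v)$, evaluated at $e$ if $k=0$ and at $-z$ if $k=1$. (The identity $G_u(\mu(u),\cdot)\,p_{u'}=G_{u'}(\mu(u'),\cdot)\,p_u$ extends from almost all arguments to all of them when $f$ and $m$ are continuous.) Our estimators use only (2.2).

Throughout, $|\cdot|$ is the maximum norm. The $C^s$ norm is the largest of the sup norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Let $s>0$ and $M\ge1$.

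**Assumption C.1:** The observations $O_1,\dots,O_N$ are independent, with density $f$.

**Assumption C.2:** $f$ vanishes outside $[-M,M]^{1+L}$, and its $C^s$ norm on $\mathbb R^{1+L}$ is at most $M$.

**Assumption C.3:** For measurable functions $\mu$ and $\tau$, with $0\le\tau\le1$ and $\mu(\bar u)=\bar y$, (2.2) holds at $\bar u$ and whenever $|u-u^*|\le1/M$.

**Assumption C.4:** For some $(z_0,v_0)$, $f_{u^*}(\theta,z_0,v_0)\ge1/M$ and $p_{\bar u}(z_0,v_0)\ge1/M$.

Assumptions C.2 and C.4 are quantitative versions of Matzkin's Assumptions C.2 and C.5′. The point $(z_0,v_0)$ need not be known. We write $\mathcal F(s,M)$ for the class defined by C.2–C.4. The positive constants $c$ and $C$ depend only on $s$, $M$, the dimensions, the given points and the kernel.

We eliminate $\tau$ by comparing pairs of observations. Let

$$S(y,u,u')=\int G_u(y,z,v)\,p_{u'}(z,v)\,dz\,dv .$$

By (2.2),

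$$S(\mu(u),u,u')=S(\mu(u'),u',u).\tag{2.3}$$

One could solve this equation at $(u^*,\bar u)$. Both members of a pair would then have to be localized in $X$, and few pairs would be left. We average over $u'$ instead. Let $R=\{u:|u-u^*|\le a\}$, with volume $|R|$. Let $\operatorname{av}$ denote the average over $R$, and let $\|\nu\|=\operatorname{av}|\nu|$. For a measurable $\nu:R\to\mathbb R$, define

$$\Psi(y,u;\nu)=\operatorname{av}_{u'}\big[S(y,u,u')-S(\nu(u'),u',u)\big].$$

Then $\Psi(\mu(u),u;\mu)=0$. This equation involves $\mu$ on all of $R$, and the next lemma shows how to solve it by iteration. Put

$$\beta=\min\{s,1\},\qquad\lambda=a^{\beta/2},\qquad A^*=\partial_yS(\theta,u^*,u^*),\qquad \bar A=\partial_yS(\theta,u^*,\bar u).$$

**Lemma 1:** *Under C.2–C.4, there is an $a_0>0$, depending only on the class, such that the following hold for all $a\le a_0$.*

*(i) $\sup_R|\mu-\theta|\le\lambda/8$.*

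*(ii) Let $\sup_R|\nu-\theta|\le2\lambda$ and $u\in R$. The functions $y\mapsto\Psi(y,u;\nu)$ and $\gamma\mapsto-\Psi(\bar y,\bar u;\nu+\gamma)$ are nondecreasing. They have unique zeros $y_\nu(u)$ and $\gamma_\nu$, with $|y_\nu(u)-\mu(u)|\le2\|\nu-\mu\|$ and $|\gamma_\nu|\le2\|\nu-\mu\|$. On $[-2M-2,2M+2]$, the absolute value of each function is at least $c$ times the distance to its zero.*

*(iii) For such $\nu$ and $u$,*

$$|y_\nu(u)+\gamma_\nu-\mu(u)|\le C\lambda^\beta\|\nu-\mu\|\le\tfrac12\|\nu-\mu\| .$$

**Proof of Lemma 1:** We take $a_0\le 1/M$ small enough for each step below, and such that $\lambda\le1/12$. By C.2, $S$ and $\partial_yS=\int f_up_{u'}\ge0$ are Hölder of order $\beta$ in all their arguments. By C.2 and C.4, $f_{u^*}\ge c$ on a ball of radius $c$ around $(\theta,z_0,v_0)$. Also, $p_{u^*},p_{\bar u}\ge c$ on such a ball around $(z_0,v_0)$. Hence $A^*,\bar A\ge c$.

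Let $\phi_u(y)=S(y,u,\bar u)-S(\bar y,\bar u,u)$. Then $\phi_u(\mu(u))=0$ and $\sup_y|\phi_u-\phi_{u^*}|\le C|u-u^*|^\beta$. Moreover, $|\phi_{u^*}(y)|\ge c\min\{|y-\theta|,1\}$. So $|\mu(u)-\theta|\le Ca^\beta$ on $R$, which gives (i).

Let $\delta=\nu-\mu$ and $\bar\delta=\operatorname{av}\delta$. Use (2.3) to center each term of $\Psi$ at $\mu$. For $|y-\mu(u)|\le5\lambda$ and $|\gamma|\le5\lambda$, the mean value theorem gives

$$\begin{aligned}\Psi(y,u;\nu)&=A^*\,(y-\mu(u)-\bar\delta)+O\big(\lambda^\beta(|y-\mu(u)|+\|\delta\|)\big),\\ -\Psi(\bar y,\bar u;\nu+\gamma)&=\bar A\,(\gamma+\bar\delta)+O\big(\lambda^\beta(|\gamma|+\|\delta\|)\big).\end{aligned}$$

The signs at $y-\mu(u)=\pm2\|\delta\|$ and at $\gamma=\pm2\|\delta\|$ locate the zeros. Both functions are nondecreasing, with derivative at least $c$ within a distance $c$ of their zeros. This gives (ii). At the zeros, the two expansions read

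$$y_\nu(u)-\mu(u)=\bar\delta+O(\lambda^\beta\|\delta\|),\qquad\gamma_\nu=-\bar\delta+O(\lambda^\beta\|\delta\|).$$

Their sum gives (iii). ∎

## 3. Estimation

### 3.1. The estimator

Let $K$ be a bounded, even function on $\mathbb R$ with compact support and integral one, whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish. In any dimension, write $K_\sigma(x)=\prod_i\sigma^{-1}K(x_i/\sigma)$. An empty product equals one. For a bandwidth $h<1$, put

$$J=\lfloor\tfrac12\log_2(1/h)\rfloor,\quad b=2^Jh,\quad h_l=2^{-l}b,\quad b_l=2^{l/2}b,\quad \Delta_l=K_{h_l}-K_{h_{l-1}} .$$

Then $\sqrt h/2<b\le\sqrt h$, $h_J=h$ and $b_J\le h^{1/4}$. On $\mathbb R^d\times\mathbb R^{d_0}\times\mathbb R^q=\mathbb R^D$, define

$$\begin{aligned}H(w,x_0,v)={}&K_b(w)K_b(x_0)\,(2K_b-K_b*K_b)(v)\\&+\sum_{l=1}^J\big[\Delta_l(w)K_{b_l}(x_0)+K_{b_l}(w)\Delta_l(x_0)\big]K_{b_l}(v).\end{aligned}\tag{3.1}$$

The more finely one member of a pair is localized, the more coarsely it is matched with the other. The bias of a term is the product of its two approximation errors, so the total bias remains of order $h^s$. The last factor in the first line is the twicing kernel used by Newey, Hsieh and Robins (2004). Truncating products of resolution levels is an idea used by Robins et al. (2008).

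On a subsample of size $n$, let $U_{ij}=(X_j,\,t+Z_j-Z_i)$ and

$$\begin{aligned}\widehat\Psi(y,u;\nu)=\frac1{n(n-1)|R|}\sum_{i\ne j}&H(W_i-w_u,\,X_{0j}-x_0^*,\,V_i-V_j)\,1\{U_{ij}\in R\}\\&\times\big[1\{Y_i\le y\}-1\{Y_j\le\nu(U_{ij})\}\big].\end{aligned}$$

This is a pairwise comparison in the spirit of Chen (2002) and Honoré and Powell (2005). It need not be monotone in $y$. We therefore define its zero by rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2010):

$$\operatorname{root}(\psi)=-M-1+\int_{-M-1}^{M+1}1\{\psi(y)<0\}\,dy .$$

The sample version of the map in Lemma 1 is

$$(\mathcal U\nu)(u)=\operatorname{root}\big(y\mapsto\widehat\Psi(y,u;\nu)\big)+\operatorname{root}\big(\gamma\mapsto-\widehat\Psi(\bar y,\bar u;\nu+\gamma)\big).$$

Take $a=a_0$ and $T=\lceil\log_2N\rceil$. Form disjoint subsamples of sizes $n_0=\lfloor N/2\rfloor$ and $n_l=\lfloor N/(4(T+1-l)^2)\rfloor$, for $l=1,\dots,T$. Then proceed as follows.

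1. On subsample $0$, compute $\widehat\theta_0=\operatorname{root}(\gamma\mapsto-\widehat\Psi(\bar y,\bar u;\gamma))$, where $\gamma$ is read as a constant function. Set $\widehat\mu_0\equiv\widehat\theta_0$.
2. For $l=1,\dots,T$, compute $\mathcal U\widehat\mu_{l-1}$ on subsample $l$. Project its values on $[\widehat\theta_0-\lambda,\widehat\theta_0+\lambda]$, and call the result $\widehat\mu_l$.
3. Set $\widehat\mu=\widehat\mu_T$ and $\widehat\theta=\widehat\mu(u^*)$.

### 3.2. Rate of convergence

Let

$$r_N=h^s+(Nh^d)^{-1/2}+(N^2h^{D/2})^{-1/2}.$$

**Theorem 1:** *Let C.1–C.4 hold, with $h\le a_0$ and $Nh^d\ge1$. For all large $N$, uniformly over $\mathcal F(s,M)$,*

$$\sup_{u\in R}E|\widehat\mu(u)-\mu(u)|\le Cr_N .$$

*In particular, if $h=\rho_N^{1/s}$, then $E|\widehat\theta-\theta|\le C\rho_N$.*

See Appendix A for the proof. Since $D\le2L$, this rate is faster than $N^{-s/(2s+L)}$ by a power of $N$ whenever $k+q\ge1$.

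### 3.3. Asymptotic distribution

The contraction factor in Lemma 1 tends to zero with $a$. One more update, on a slowly shrinking set, therefore removes the influence of the earlier ones.

Let $a_N\to0$ with $a_N\ge1/\log N$, and let $R_N$ and $\lambda_N$ correspond to $a_N$. Compute $\widehat\mu$ and $\widehat\theta$ as above, with bandwidth $h$, from the first $N_0=\lceil\lambda_N^{\beta/2}N\rceil$ observations. Let $\widehat\nu$ be the restriction of $\widehat\mu$ to $R_N$, with its values projected on $[\widehat\theta-\lambda_N,\widehat\theta+\lambda_N]$. Using the remaining observations and $R=R_N$, set

$$\widetilde\theta=(\mathcal U\widehat\nu)(u^*).$$

To state the variance, let $\eta_u(y,z,v)=1\{y\le\mu(u)\}-\tau(z-t,v)$ and

$$\bar\psi=\frac{p_{u^*}(z,v)}{\bar A}\,\eta_{\bar u},\qquad \psi^*=\begin{cases}p_{u^*}(z-t^*,v)\,\eta_{u^*}/A^*&\text{if }d_1\ge1,\\ p_{\bar u}(z-t^*,v)\,\eta_{u^*}/\bar A&\text{if }d_1=0.\end{cases}$$

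Write $I_u(\psi)=\int\psi(y,z,v)^2f(y,w_u,z,v)\,dy\,dz\,dv$, and define

$$\Omega_1=\Big(\int K^2\Big)^d\times\begin{cases}I_{\bar u}(\bar\psi)+I_{u^*}(\psi^*)&\text{if }x^*\ne\bar x,\\ I_{u^*}(\bar\psi-\psi^*)&\text{if }x^*=\bar x.\end{cases}$$

The second case includes $d_1=0$. If $D\le3d$, let $\Omega_2=0$. If $D>3d$, Lemma A.1 shows that $\kappa=\lim_{h\to0}b^D\int H^2$ exists and is positive, and we let

$$\Omega_2=2\kappa\int\tau(1-\tau)\,p_{u^*}\Big[\frac{p_{\bar u}}{\bar A^2}+1\{d_1\ge1\}\frac{p_{u^*}}{A^{*2}}\Big]dz\,dv .$$

Finally, put

$$\sigma_N^2=\frac{\Omega_1}{Nh^d}+\frac{\Omega_2}{N^2b^D|R_N|}.$$

**Theorem 2:** *Let C.1–C.4 hold for a fixed $f$. Suppose that $(x^*,\theta)\ne(\bar x,\bar y)$, as is always the case in model (2.1). Then $\Omega_1>0$, and $\Omega_2>0$ if $D>3d$. If $r_N=O(N^{-\epsilon})$ for some $\epsilon>0$ and $h^s=O(\sigma_N)$, there are constants $B_N=O(h^s)$ such that*

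$$\frac{\widetilde\theta-\theta-B_N}{\sigma_N}\to N(0,1)\quad\text{in distribution}.$$

*In particular, $B_N$ may be dropped if $h^s=o(\sigma_N)$.*

See Appendix A for the proof.

The choice $h=\rho_N^{1/s}$ is allowed. If $D<4s+4d$, it gives $\sigma_N\asymp\rho_N$, and slight undersmoothing removes the bias. If $D\ge4s+4d$, it gives $\sigma_N\asymp\rho_N|R_N|^{-1/2}$. The bias is then negligible, and the extra factor can be made to diverge as slowly as desired. Keeping both a linear and a quadratic term in the variance follows the small bandwidth asymptotics of Cattaneo, Crump and Jansson (2014).

When $k=q=0$, we have $d=L$, $\Omega_2=0$ and

$$\Omega_1=\Big(\int K^2\Big)^L\,\frac{\tau(1-\tau)}{f_{Y|W=w_{u^*}}(\theta)^2}\Big[\frac1{p(w_{\bar u})}+\frac1{p(w_{u^*})}\Big].$$

This is the variance in Matzkin's Theorem 2.

## 4. Optimality of the Rate

**Theorem 3:** *Fix $s>0$, the dimensions, $x_0^*$, $\bar y$ and $u^*\ne\bar u$. For all sufficiently large $M$,*

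$$\liminf_{N\to\infty}\ \rho_N^{-1}\,\inf_{\check\theta}\ \sup_{\mathcal F(s,M)}E|\check\theta-\theta|>0,$$

*where the infimum is over all estimators. This remains true if the supremum is restricted to infinitely differentiable densities generated by (2.1), under Specification I if $k=0$ and Specification III if $k=1$.*

See Appendix A for the proof. Theorems 1 and 3 together show that (1.1) is the minimax rate.

The second term of (1.1) comes from confounding on a small scale. The distributions of $\varepsilon$ and of $(X,Z)$ may oscillate together as the controls vary. The product of these oscillations looks like a change in $m$, and only observations with nearly equal controls can tell the two apart. The use of two mixtures for such bounds follows Robins et al. (2009) and Kennedy et al. (2024). Aronow and Lopatto (2026) also use a partition whose squares sum to one, together with a count of connected components. What is specific to our model is a construction that makes the two mixtures agree exactly on a single observation while preserving the nonadditive structure.

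## 5. Summary

For smooth, compactly supported densities that satisfy the positivity condition C.4, we have determined the minimax rate for estimating a nonadditive random function at a point. Homogeneity or additivity removes one dimension. Controls that do not enter the function leave the rate unchanged exactly when $D\le4s+4d$. An asymptotically normal estimator exists on both sides of this threshold, although for $D\ge4s+4d$ its rate carries an arbitrarily slowly diverging factor. The estimators use $s$ and $M$. We have not studied adaptation to these constants, and we do not claim that the asymptotic variance is the smallest possible.

## Appendix A

We first prove three lemmas. Let $Q=b^{-D}$ if $D>3d$, and $Q=h^{-2d}$ otherwise.

**Lemma A.1:** *Let $\phi(w,v)$ and $\chi(x_0,v)$ have $C^s$ norm at most one and vanish for $|v|>M$.*

*(a)* $$\Big|\int H(w,x_0,v-v')\phi(w,v)\chi(x_0,v')\,dw\,dx_0\,dv\,dv'-\int\phi(0,v)\chi(0,v)\,dv\Big|\le Ch^s .$$

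*(b) There are functions $\Phi_j$ on $\mathbb R^j$, not depending on $\phi$ or $\chi$, with $\int\Phi_j^2\le Ch^{s/2-j}$, such that*

$$\Big|\int H(w,x_0,v-v')\chi(x_0,v')\,dx_0\,dv'-K_h(w)\chi(0,v)\Big|\le\Phi_d(w),$$

$$\Big|\int H(w,x_0,v-v')\phi(w,v)\,dw\,dv-K_h(x_0)\phi(0,v')\Big|\le\Phi_{d_0}(x_0).$$

*(c) $H$ vanishes outside a ball of radius $Ch^{1/4}$, and*

$$\sup|H|+\int H^2\le CQ,\qquad \sup_w\int|H|\,dx_0\,dv+\sup_{x_0}\int|H|\,dw\,dv\le Ch^{-d}.$$

*(d) If $D>3d$, then $b^D\int H^2\to\kappa\in(0,\infty)$ as $h\to0$.*

**Proof:** (a) Let $\phi_\sigma(v)=\int K_\sigma(w)\phi(w,v)\,dw$ and $\phi_0=\phi(0,\cdot)$, and define $\chi_\sigma$ and $\chi_0$ likewise. These functions have bounded $C^s$ norms. By Taylor's theorem, $\phi_\sigma-\phi_0$ and $K_\sigma*\phi_\sigma-\phi_\sigma$ are uniformly $O(\sigma^s)$, and the same holds for $\chi$. With $\langle\cdot,\cdot\rangle$ the inner product in $v$, the first line of (3.1) contributes

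$$\langle\phi_b,\chi_b\rangle-\langle\phi_b-K_b*\phi_b,\ \chi_b-K_b*\chi_b\rangle=\langle\phi_b,\chi_b\rangle+O(b^{2s}).$$

The $l$th term of the sum contributes

$$\langle\phi_{h_l}-\phi_{h_{l-1}},\chi_0\rangle+\langle\phi_0,\chi_{h_l}-\chi_{h_{l-1}}\rangle+O(h_l^sb_l^s).$$

We have $\sum_lh_l^sb_l^s=b^{2s}\sum_l2^{-ls/2}\le Ch^s$. After telescoping, the total is, up to $O(h^s)$,

$$\langle\phi_b,\chi_b\rangle+\langle\phi_0-\phi_b,\chi_0\rangle+\langle\phi_0,\chi_0-\chi_b\rangle=\langle\phi_0,\chi_0\rangle+\langle\phi_0-\phi_b,\chi_0-\chi_b\rangle .$$

The last term is $O(b^{2s})=O(h^s)$.

(b) Use the same Taylor bounds and $K_b+\sum_l\Delta_l=K_h$. Both inequalities hold with

$$\Phi_j=C\Big(b^s|K_b|+\sum_lb_l^s|\Delta_l|+\sum_lh_l^s|K_{b_l}|\Big).$$

Each kernel here has $L^2$ norm at most $Ch^{-j/2}$, and the coefficients sum to at most $Ch^{s/4}$.

(c) All the scales are at most $h^{1/4}$, which gives the support. If $d=0$, the sum in (3.1) vanishes and the bounds are immediate. Let $d\ge1$, and count the first line of (3.1) as the term $l=0$. The $l$th term has bounded $L^1$ norm. Since $d_0\le d$ and $h_l\le b_l$, its sup norm, and hence its squared $L^2$ norm, is at most

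$$Ch_l^{-d}\,b_l^{-(D-d)}=Cb^{-D}\,2^{l(3d-D)/2}.$$

If $D>3d$, these bounds decrease geometrically. If $D\le3d$, they are at most $Ch_l^{-d}b^{-2d}\le Ch_l^{-d}h^{-d}$. Summing the bounds, or their square roots, gives the first inequality. In the second, the $l$th term contributes at most $Ch_l^{-d}$.

(d) The function $b^DH(b\,\cdot)$ is the $J$th partial sum of a fixed series, which converges in $L^2$ by the last display. For $l\ge1$, the Fourier transform of its $l$th term is at most $C2^{-l}|\xi|$ at frequency $\xi$. So the transforms converge locally uniformly to a continuous function that equals one at the origin. The $L^2$ limit is therefore not zero. ∎

**Lemma A.2:** *Let C.1 and C.2 hold, with $h\le a\le a_0$ and $n\ge 2$. Write $\operatorname{err}=\widehat\Psi-\Psi$ and*

$$\varrho_n^2=h^{2s}+\frac1{nh^d}+\frac{Q}{n^2|R|}.$$

*For nonrandom $u,y,y',\nu,\nu'$, let $\iota=\min\{1,|y-y'|+\sup_R|\nu-\nu'|\}$. Then, with $C$ not depending on $a$,*

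$$E\operatorname{err}(y,u;\nu)^2\le C\varrho_n^2,\qquad E[\operatorname{err}(y,u;\nu)-\operatorname{err}(y',u;\nu')]^2\le C\iota\varrho_n^2 .$$

**Proof:** Write $\widehat\Psi=\frac1{n(n-1)}\sum_{i\ne j}g(O_i,O_j)$. In $Eg(O,O')$, substitute $Z=z+t$, $Z'=z+t'$ and $u'=(x',t')$. This gives

$$Eg=\operatorname{av}_{u'}\int H(w-w_u,x_0'-x_0^*,v-v')\,[Gp'-pG']\,dw\,dx_0'\,dv\,dv'\,dz.\tag{A.1}$$

Here $G=G(y,w,z+t,v)$ and $G'=G(\nu(u'),(x',x_0'),z+t',v')$, and $p,p'$ are the corresponding marginal densities. For fixed $(u',z)$, these functions have bounded $C^s$ norms in $(w,v)$ and in $(x_0',v')$, respectively. No smoothness of $\nu$ is needed for this. Since $z$ ranges over a bounded set, Lemma A.1(a) gives $|Eg-\Psi|\le Ch^s$.

Lemma A.1(b) gives

$$\begin{aligned}E[g\mid O]={}&K_h(W-w_u)\operatorname{av}_{u'}\big[1\{Y\le y\}\,p_{u'}(Z-t,V)-G_{u'}(\nu(u'),Z-t,V)\big]\\&+O(\Phi_d(W-w_u))\end{aligned}\tag{A.2}$$

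and

$$\begin{aligned}E[g\mid O']=\frac{1\{|X'-x^*|\le a\}}{(2a)^{d_1}}\Big\{&K_h(X_0'-x_0^*)\operatorname{av}_{t'}\big[G_u(y,Z'-t',V')\\&-p_u(Z'-t',V')\,1\{Y'\le\nu(X',t')\}\big]+O(\Phi_{d_0}(X_0'-x_0^*))\Big\},\end{aligned}\tag{A.3}$$

where $\operatorname{av}_{t'}$ is the average over $|t'-t^*|\le a$. As $f$ is bounded and has bounded support,

$$E\big(E[g\mid O]^2\big)\le Ch^{-d},\qquad E\big(E[g\mid O']^2\big)\le C(h/a)^{d_1}h^{-d},\qquad Eg^2\le CQ/|R|.\tag{A.4}$$

The Hoeffding decomposition now gives the first claim.

For the second claim we may assume $\iota<1$. Repeat the calculation with the difference of the two kernels. Each $G$ is replaced by the integral of $f$ over an interval of length at most $\iota$, which has $C^s$ norm at most $M\iota$. Each indicator of $Y$ or $Y'$ is replaced, up to sign, by the indicator of such an interval. That indicator also multiplies the corresponding remainder in (A.2) or (A.3). Hence the bias bound gains a factor $\iota$. So does each bound in (A.4), by Jensen's inequality for the averages and by integrating first over $Y$ or $Y'$. ∎

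**Lemma A.3:** *Let $\psi$ be nondecreasing, with $\psi(y_0)=0$ and $|y_0|\le M+\frac12$. Let $\widehat\psi$ be a jointly measurable random function. Suppose that $|\psi(y)|\ge c|y-y_0|$ and $E(\widehat\psi(y)-\psi(y))^2\le C\varrho^2$ for $|y|\le M+1$.*

*(a) $E|\operatorname{root}(\widehat\psi)-y_0|\le C\varrho$.*

*(b) Consider a sequence of such problems with $\varrho\to0$. Suppose that, for each fixed $\zeta$,*

$$\widehat\psi(y_0+\varrho\zeta)=\xi+A\varrho\zeta+o_P(\varrho),$$

*where $A>0$ is fixed and $E\xi^2=O(\varrho^2)$. Then $\operatorname{root}(\widehat\psi)=y_0-\xi/A+o_P(\varrho)$.*

**Proof:** We have

$$\frac{\operatorname{root}(\widehat\psi)-y_0}{\varrho}=\int_{|y_0+\varrho\zeta|\le M+1}\big[1\{\widehat\psi(y_0+\varrho\zeta)<0\}-1\{\zeta<0\}\big]d\zeta .$$

By Chebyshev's inequality, the integrand is nonzero with probability at most $\min\{1,C/\zeta^2\}$. This gives (a).

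For (b), compare this with

$$-\frac{\xi}{A\varrho}=\int\big[1\{\xi+A\varrho\zeta<0\}-1\{\zeta<0\}\big]d\zeta .$$

In both integrals, the region $|\zeta|>\zeta_0$ contributes at most $C/\zeta_0$ in expected absolute value. Fix $\epsilon>0$. On $|\zeta|\le\zeta_0$, the integrands differ only if $|\xi/\varrho+A\zeta|\le\epsilon$ or the remainder exceeds $\epsilon\varrho$ in absolute value. The first set has measure at most $2\epsilon/A$. The expected measure of the second tends to zero, by dominated convergence. Let $\epsilon\to0$ and $\zeta_0\to\infty$. ∎

**Proof of Theorem 1:** Here $a=a_0$ is fixed. Since $Q\le C(h^{-D/2}+h^{-2d})$ and $Nh^d\ge1$, we have $\varrho_n\le C(N/n)r_N$ for $n\le N$.

Apply Lemma 1 with $\nu\equiv\theta$. It shows that $\gamma\mapsto-\Psi(\bar y,\bar u;\gamma)$ has its zero within $\lambda/4$ of $\theta$. By Lemmas A.2 and A.3(a) and Markov's inequality, the event $\mathcal A=\{|\widehat\theta_0-\theta|\le\lambda/2\}$ has probability at least $1-Cr_N$. The estimation error is bounded, so the complement of $\mathcal A$ contributes at most $Cr_N$.

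On $\mathcal A$, the projection interval contains $\mu(R)$ and lies within $2\lambda$ of $\theta$. So the projection does not increase the error, and Lemma 1 applies to each $\widehat\mu_{l-1}$. Let

$$e_l=\sup_{u\in R}E\big[|\widehat\mu_l(u)-\mu(u)|\,1_{\mathcal A}\big].$$

Condition on subsamples $0,\dots,l-1$. Lemma 1(iii), together with Lemmas A.2 and A.3(a) for the two roots, gives

$$e_l\le\tfrac12e_{l-1}+C(T+1-l)^2r_N .$$

Hence $e_T\le C2^{-T}+Cr_N\sum_{j\ge1}j^22^{1-j}\le Cr_N$.

Finally, let $h=\rho_N^{1/s}$. Then $h\ge N^{-1/(2s+d)}$ and $h\ge N^{-4/(4s+D)}$, so each term of $r_N$ is at most $h^s=\rho_N$. ∎

**Proof of Theorem 2:** We use $R=R_N$ and $n=N-N_0\sim N$.

*Step 1: orders of magnitude.* Near $(z_0,v_0)$, the functions $f_{u^*}(\theta,\cdot)$, $p_{u^*}$ and $p_{\bar u}$ are positive, and hence $0<\tau<1$. This gives $\Omega_2>0$ when $D>3d$. It also shows that $\psi^*$ jumps at $y=\theta$ in a region where $f(\cdot,w_{u^*},\cdot)$ is positive. If $x^*=\bar x$, then $\theta\ne\bar y$, and $\bar\psi$ has no jump there. Thus $\Omega_1>0$ in both cases.

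The condition on $r_N$ makes $h$, $(Nh^d)^{-1}$ and $\sigma_N$ polynomially small in $N$. In contrast, $a_N^{-1}$, $\lambda_N^{-1}$ and $|R_N|^{-1}$ are bounded by powers of $\log N$. If $D\le3d$, then

$$\frac{Q}{n^2|R_N|}=o\Big(\frac1{Nh^d}\Big),\qquad(N^2h^{D/2})^{-1/2}\le\frac1{Nh^d}.\tag{A.5}$$

It follows that $r_N=O(\sigma_N)$ and $\varrho_n=O(\sigma_N)$ in all cases.

*Step 2: linearization.* By Theorem 1, the pointwise risk of the preliminary estimator is at most $C(N/N_0)r_N=O(\lambda_N^{-\beta/2}\sigma_N)$. So $|\widehat\theta-\theta|\le\lambda_N/2$ with probability tending to one. On this event, $\sup_{R_N}|\widehat\nu-\theta|\le2\lambda_N$ and $|\widehat\nu-\mu|\le|\widehat\mu-\mu|$ on $R_N$. Lemma 1(iii) then gives

$$y_{\widehat\nu}(u^*)+\gamma_{\widehat\nu}-\theta=O_P(\lambda_N^{\beta/2}\sigma_N)=o_P(\sigma_N).$$

Now take any nonrandom sequence $\nu$ with $\sup_{R_N}|\nu-\theta|\le2\lambda_N$. Within $O(\sigma_N)$ of their zeros, the two functions in Lemma 1(ii) have derivatives $A^*+o(1)$ and $\bar A+o(1)$. Apply Lemma A.2 with $\iota\to0$, and recall that $\Psi(\mu(u),u;\mu)=0$. For fixed $\zeta$, this gives

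$$\begin{aligned}\widehat\Psi(y_\nu(u^*)+\sigma_N\zeta,u^*;\nu)&=\widehat\Psi(\theta,u^*;\mu)+A^*\sigma_N\zeta+o_P(\sigma_N),\\-\widehat\Psi(\bar y,\bar u;\nu+\gamma_\nu+\sigma_N\zeta)&=-\widehat\Psi(\bar y,\bar u;\mu)+\bar A\sigma_N\zeta+o_P(\sigma_N).\end{aligned}$$

So Lemma A.3(b) applies to both roots. Its conclusion holds along every such sequence $\nu$, hence uniformly in $\nu$, and hence for the independent random function $\widehat\nu$. Therefore

$$\widetilde\theta-\theta=\Xi+o_P(\sigma_N),\qquad\Xi=\frac{\widehat\Psi(\bar y,\bar u;\mu)}{\bar A}-\frac{\widehat\Psi(\theta,u^*;\mu)}{A^*}.$$

Put $B_N=E\Xi$. It is $O(h^s)$ by the bound that follows (A.1).

*Step 3: the variance.* Let $\bar g$ and $g^*$ be the kernels of $\widehat\Psi(\bar y,\bar u;\mu)$ and $\widehat\Psi(\theta,u^*;\mu)$. Put

$$g=\bar g/\bar A-g^*/A^*,\qquad \ell(O,O')=g(O,O')+g(O',O),\qquad\ell_1=E[\ell\mid O].$$

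Then $\Xi=\frac1{n(n-1)}\sum_{i<j}\ell(O_i,O_j)$, and

$$\operatorname{Var}\Xi=\frac{\operatorname{Var}\ell_1}{n}+\frac{\operatorname{Var}\ell-2\operatorname{Var}\ell_1}{2n(n-1)}.\tag{A.6}$$

We first compute $\ell_1$, up to terms with $L^2$ norm $o(h^{-d/2})$. Take $u\in\{\bar u,u^*\}$, $y=\mu(u)$ and $\nu=\mu$. By (2.2) and $a_N\to0$, the right side of (A.2) is

$$K_h(W-w_u)\,p_{u^*}(Z-t,V)\,\eta_u(Y,Z,V).$$

If $d_1\ge1$, the right side of (A.3) is negligible by (A.4). If $d_1=0$, then $W=X_0$. By Lemma 1(i) and the continuity of $G_u$ and $p_u$, the right side of (A.3) is then

$$-K_h(W'-w_{u^*})\,p_u(Z'-t^*,V')\,\eta_{u^*}(Y',Z',V'),$$

so that the two projections of $g^*$ cancel. In both cases,

$$\ell_1=K_h(W-w_{\bar u})\,\bar\psi-K_h(W-w_{u^*})\,\psi^*$$

up to a negligible term. Since $E\ell_1=2B_N\to0$ and $f$ is continuous, $h^d\operatorname{Var}\ell_1\to\Omega_1$.

If $D\le3d$, the last term of (A.6) is negligible by (A.4) and (A.5). Let $D>3d$. The second moment of $\bar g$ or $g^*$ is $|R_N|^{-1}$ times the expression (A.1), with $H^2$ in place of $H$ and $Gp'+pG'-2GG'$ in the bracket. By Lemma A.1(c) and (d) and continuity, it is asymptotic to

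$$\frac{2\kappa}{b^D|R_N|}\int\tau(1-\tau)\,p_u\,p_{u^*}\,dz\,dv,$$

with $u=\bar u$ for $\bar g$ and $u=u^*$ for $g^*$.

We next consider the cross products. Up to $o(1)$, the vector $(X'-X,Z'-Z)$ equals $u^*-\bar u$ on the support of $\bar g(O,O')$ and $\bar u-u^*$ on that of $\bar g(O',O)$. It equals $0$ on the supports of $g^*(O,O')$ and $g^*(O',O)$. For large $N$, only these last two kernels can overlap.

If $d_1\ge1$, their overlap requires $|X'-x^*|\le Ch^{1/4}$. The part of $Eg^*(O,O')^2$ that comes from this event is at most $C(h^{1/4}/a_N)^{d_1}Q/|R_N|$. So the cross product is $o(Q/|R_N|)$, by the Cauchy–Schwarz inequality.

If $d_1=0$, then $H(w,x_0,v)=H(x_0,w,-v)$, and the condition $|Z'-Z|\le a_N$ is symmetric. So $g^*(O,O')+g^*(O',O)$ vanishes unless $Y$ or $Y'$ is within $\lambda_N$ of $\theta$. Its second moment is $O(\lambda_NQ/|R_N|)$.

Thus $E\ell^2\sim2\Omega_2/(b^D|R_N|)$ when $D>3d$. In all cases, (A.6) gives $\operatorname{Var}\Xi\sim\sigma_N^2$.

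*Step 4: normality.* We apply the lemma in Appendix B, with $\varsigma_n\sim n^2\sigma_N$. By Lemma A.1(c),

$$\frac{\sup|\ell|}{\varsigma_n}\le\frac{CQ}{|R_N|n^2\sigma_N}=O(\sigma_N),\qquad\frac{n\sup_oE|\ell(o,O)|}{\varsigma_n}\le\frac{C}{|R_N|nh^d\sigma_N}=O\Big(\frac{\sigma_N}{|R_N|}\Big).$$

Both tend to zero. Hence $(\Xi-B_N)/\sigma_N\to N(0,1)$ in distribution. ∎

**Proof of Theorem 3:** By translating $Y$, and also $\varepsilon$ if $k=0$, we may take $\bar y=0$. When $k=0$, we put $z=t^*=0$ in the formulas below. In this proof $b\to0$ is a free scale, and smooth means infinitely differentiable.

We use Le Cam's bound. Suppose that two priors are concentrated on values of $\theta$ that differ by $c\delta$, and that the resulting laws of the sample are within total variation $1/2$. Then the minimax risk is at least $c\delta/4$.

*Step 1: the building blocks.* Take smooth, compactly supported densities $\pi(x,z)$ and $\pi_0(x_0,v)$. Let $\pi$ be positive at $u^*$ and $\bar u$, and let $\pi_0$ be positive at $(x_0^*,0)$.

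Let $\varphi\ge0$ be a smooth, even, nonzero function on $\mathbb R$ with compact support. If $t^*\ne0$, let its support lie in $(-|t^*|/2,|t^*|/2)$. Let $\Theta$ be uniform on $[-T_0,T_0]$. If $T_0$ is large, then for every $z$ in the support of $\pi$ and every $e$,

$$E[\varphi(z+\Theta)\,\varphi(e-t^*-\Theta)]=\Gamma(z+e),\qquad\Gamma(t)=\frac{(\varphi*\varphi)(t-t^*)}{2T_0}.\tag{A.7}$$

Here $\Gamma(t^*)>0$, and $\Gamma(0)=0$ if $t^*\ne0$.

Let $F_0$ be a distribution function with a smooth, compactly supported density $g_0$. Choose $g_0$ equal to a constant $g_*>0$ on a large interval. This interval is to contain all points within distance one of $0$, and of any $e$ such that $\varphi(e-t^*-\vartheta)\ne0$ for some $|\vartheta|\le T_0$.

Let $\zeta_1(x)=\zeta((x-x^*)/b)$ and $\zeta_0(x_0)=\zeta((x_0-x_0^*)/b)$. In each dimension, $\zeta$ is smooth and compactly supported, with $0\le\zeta\le1=\zeta(0)$. For small $\delta\ge0$, define

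$$m_\delta(w,t)=t+\delta\,\zeta_1(x)\,\zeta_0(x_0)^2\,\Gamma(t)/g_* .$$

This function is strictly increasing in $t$. It satisfies the normalization for small $b$, because either $\zeta_1(\bar x)=0$, or else $k=1$, $t^*\ne0$ and $\Gamma(0)=0$. It gives $\theta=t^*+\delta\Gamma(t^*)/g_*$.

Let $y\mapsto r(w,y)$ be the inverse of $m_\delta(w,\cdot)$. The density $g_0$ is flat wherever the perturbation acts. So, for $z$ in the support of $\pi$,

$$g_0(r(w,y)-z)=g_0(y-z),\qquad F_0(m_\delta(w,z+e)-z)=F_0(e)+\delta\zeta_1\zeta_0^2\,\Gamma(z+e).\tag{A.8}$$

Let $f_0=\pi_0(x_0,v)\,\pi(x,z)\,g_0(y-z)$. Every density below has the form $f_0\Lambda$. As a function of $(y,z,w/b,v/b)$, the difference $\Lambda-1$ and its derivatives of any fixed order will be $O(c_0b^s)$, where $c_0\le 1$ is a small constant. So the $C^s$ norm of $f_0\Lambda$ is bounded, and $\Lambda\ge1/2$ for large $N$. These densities therefore belong to $\mathcal F(s,M)$ for a fixed large $M$, with $(z_0,v_0)=(0,0)$.

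*Step 2: the first term of (1.1).* Take $b=N^{-1/(2s+d)}$ and $\delta=c_0b^s$. Let the regressors and controls have density $\pi_0\pi$, and let $\varepsilon\sim F_0$ be independent of them. Compare $m_0$ with $m_\delta$.

By (A.8), the likelihood ratio is $\partial_yr$. It equals $1+O(\delta)$ on a set of probability $O(b^d)$, and one elsewhere. The Kullback–Leibler divergence between the samples is at most $CN\delta^2b^d=Cc_0^2$. For small $c_0$, Le Cam's bound gives the rate $N^{-s/(2s+d)}$.

*Step 3: two mixtures.* It remains to treat $D>4s+4d$, which implies $q\ge1$. Take

$$b=N^{-2/(4s+D)},\qquad\eta=c_0b^s,\qquad\delta=\eta^2 .$$

Since $d_0+q>4s+d$, we have $Nb^{d_0+q}\to0$.

Choose a smooth $\phi$ supported in $[-1,1]^q$ with $\sum_{j\in\mathbb Z^q}\phi(v-j)^2=1$, and put $\phi_j(v)=\phi(v/b-j)$. To each $j$ attach a mark $(\xi_j,\Theta_j)$, where $\xi_j$ is a symmetric random sign and $\Theta_j$ is a copy of $\Theta$. All these variables are independent. Let

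$$\alpha(\vartheta)=\int\zeta_1(x)\,\varphi(z+\vartheta)\,\pi(x,z)\,dx\,dz=O(b^{d_1}),$$

and define

$$\begin{aligned}\mathsf A&=\zeta_0(x_0)\sum_j\xi_j\phi_j(v)\big[\zeta_1(x)\varphi(z+\Theta_j)-\alpha(\Theta_j)\big],\\ \mathsf B(e)&=\zeta_0(x_0)\sum_j\xi_j\phi_j(v)\,\varphi(e-t^*-\Theta_j),\\ \mathsf C(e)&=\zeta_0(x_0)^2\,E[\alpha(\Theta)\,\varphi(e-t^*-\Theta)].\end{aligned}$$

Under both hypotheses, $(X_0,V)$ has density $\pi_0$. Given $(X_0,V)$, the variables $(X,Z)$ and $\varepsilon$ are independent, with the following laws.

| Hypothesis | Function | Density of $(X,Z)$ | Distribution function of $\varepsilon$ |
|---|---|---|---|
| 0 | $m_0$ | $\pi$ | $F_0+\eta\mathsf B$ |
| 1 | $m_\delta$ | $\pi\,(1+\eta\mathsf A)$ | $F_0+\eta\mathsf B+\delta\mathsf C$ |

These are probability laws for small $\eta$. Indeed, $\int\pi\mathsf A\,dx\,dz=0$, and $\mathsf B$ and $\mathsf C$ are supported where $g_0=g_*$. For every value of the marks, each hypothesis is an instance of (2.1).

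Let $\mathbb E$ denote the average over the marks. We have $\mathbb E\mathsf A=\mathbb E\mathsf B=0$. By (A.7) and $\sum_j\phi_j^2=1$,

$$\mathbb E[\mathsf A\,\mathsf B(e)]=\zeta_1\zeta_0^2\,\Gamma(z+e)-\mathsf C(e).$$

Together with (A.8), this gives

$$\mathbb E\big[(1+\eta\mathsf A)\,(F_0+\eta\mathsf B+\delta\mathsf C)(e)\big]=F_0(m_\delta(w,z+e)-z).$$

Thus, under hypothesis 1, the average density of one observation is exactly $f_0$. The same is true under hypothesis 0.

With primes denoting derivatives in $e$, the likelihood ratios with respect to $f_0$ are

$$\Lambda^0=1+\frac{\eta\mathsf B'(y-z)}{g_*},\qquad\Lambda^1=(1+\eta\mathsf A)\,\partial_yr\,\Big[1+\frac{(\eta\mathsf B'+\delta\mathsf C')(r-z)}{g_*}\Big].$$

They have the smoothness required in Step 1, and both equal one where $\zeta_0=0$. On the support of $f_0$,

$$\mathbb E\Lambda^0=\mathbb E\Lambda^1=1,\qquad|\Lambda^0-1|+|\Lambda^1-1|\le C\eta,\qquad|\Lambda^1-\Lambda^0|\le C\eta\,(\zeta_1(x)+b^{d_1}).\tag{A.9}$$

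The last bound follows from $|\mathsf A|\le C(\zeta_1+b^{d_1})$, $|\mathsf C'|\le Cb^{d_1}$ and $|r-y|+|\partial_yr-1|\le C\delta\zeta_1$.

*Step 4: the distance between the mixtures.* Condition on the controls $(X_{0i},V_i)$, whose law depends on neither the hypothesis nor the marks. Form a graph on the observations with $\zeta_0(X_{0i})>0$, joining $i$ and $j$ when $|V_i-V_j|\le2b$. Different components involve different marks. So both mixtures factor over the components.

For a component with observations labelled $1,\dots,n$, the first identity in (A.9) gives

$$\mathbb E\prod_i\Lambda_i^1-\mathbb E\prod_i\Lambda_i^0=\sum_i\mathbb E\Big[(\Lambda_i^1-\Lambda_i^0)\Big(\prod_{j<i}\Lambda_j^1\prod_{j>i}\Lambda_j^0-1\Big)\Big].$$

This is zero if $n=1$. In general, its absolute value is at most $C^n\eta^2\sum_i(\zeta_1(x_i)+b^{d_1})$. Also, $\mathbb E\prod_i\Lambda_i^0\ge2^{-n}$ and $\int(\zeta_1+b^{d_1})^2\pi\le Cb^{d_1}$. The squared Hellinger distance for the component is therefore at most $C^n\eta^4b^{d_1}$.

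Every component contains a spanning tree. By Cayley's formula, the expected number of components of size $n\ge2$ is at most

$$\binom Nn\,n^{n-2}\,Cb^{d_0}\,(Cb^{d_0+q})^{n-1}\le C^n\,Nb^{d_0}\,(Nb^{d_0+q})^{n-1}.$$

The squared Hellinger distance is subadditive over products. Averaging over the controls, and using $Nb^{d_0+q}\to0$, we bound its value for the two mixtures by

$$\sum_{n\ge2}C^n\eta^4b^{d_1}\,Nb^{d_0}\,(Nb^{d_0+q})^{n-1}\le C\eta^4N^2b^D=Cc_0^4 .$$

For small $c_0$, the total variation distance is at most $1/2$. The two values of $\theta$ differ by a fixed multiple of $\delta=c_0^2N^{-4s/(4s+D)}$. Le Cam's bound gives the second term of (1.1). ∎

## Appendix B

The next result is due to Jammalamadaka and Janson (1986). We include a short proof of the form that we use.

**Lemma:** *Let $O_1,\dots,O_n$ be i.i.d., and let $\ell$ be a bounded symmetric kernel that may depend on $n$. Let $S_n=\sum_{i<j}\ell(O_i,O_j)$ have variance $\varsigma_n^2>0$. If $\sup|\ell|=o(\varsigma_n)$ and $\sup_oE|\ell(o,O_1)|=o(\varsigma_n/n)$, then $(S_n-ES_n)/\varsigma_n\to N(0,1)$ in distribution.*

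**Proof:** Normalize so that $\varsigma_n=1$. Let $\ell_1$ and $\ell_2$ be the centered linear part and the degenerate part of $\ell$. Then $E\ell_1^2\le Cn^{-3}$ and $E\ell_2^2\le Cn^{-2}$. For some sequence $\epsilon\to0$,

$$|\ell_1|\le\epsilon/n,\qquad|\ell_2|\le\epsilon,\qquad\sup_oE|\ell_2(o,O_1)|\le\epsilon/n .$$

Put $\omega(o)=E\ell_2(o,O_1)^2$. Then $\omega\le\epsilon^2/n$, and so $E\omega^2\le C\epsilon^2n^{-3}$. By the Schur test, the integral operator $\mathcal T$ with kernel $\ell_2$ has norm at most $\epsilon/n$. Hence $E(\mathcal T\ell_1)^2\le C\epsilon^2n^{-5}$. Likewise, the kernel $\ell_3$ of $\mathcal T^2$ is degenerate and satisfies $E\ell_3^2\le C\epsilon^2n^{-4}$.

The variable $S_n-ES_n$ is the sum of the martingale differences

$$M_j=(n-1)\ell_1(O_j)+\sum_{i<j}\ell_2(O_i,O_j).$$

They satisfy

$$\sum_jEM_j^4\le C\,(n^5E\ell_1^4+n^2E\ell_2^4+n^3E\omega^2)\le C\epsilon^2 .$$

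The sum of their conditional variances has mean one. Up to an additive constant, it equals

$$\sum_i(n-i)\big[2(n-1)\mathcal T\ell_1(O_i)+\omega(O_i)\big]+2\sum_{i<j}(n-j)\,\ell_3(O_i,O_j).$$

By the bounds above, its variance is at most $C\epsilon^2$. The martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) gives the result. ∎
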